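# A Stretched-Exponential Lower Bound for Proximity of Integrally Convex Functions at Large Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proximity theorem bounds the distance from a point that is locally minimal at scale $\alpha$ to a true minimizer. For integrally convex functions in $n$ variables and the standard neighborhood $\{-1,0,1\}^n$, the published bounds on this distance, divided by $\alpha$, are quadratic from below and superexponential from above. We prove the lower bound $\exp(cn^{2/15})$ for all large $n$ and all $\alpha$ sufficiently large in terms of $n$. We also show that no neighborhood with at most $n^{n/16}$ points avoids stretched-exponential growth. For an arbitrary set of at most $\rho^n$ test steps, where $2\le\rho\le n^{1/16}$, the lower bound is $\exp(cn^{2/15}/\rho^2)$, again for large $n$ and sufficiently large $\alpha$. The examples are constructed by convex integration.

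## 1 Introduction

Scaling algorithms minimize a discrete convex function by taking long steps first and short steps later. Their analysis rests on a statement of the following kind, in which $N\subseteq\mathbf Z^n$ is a finite set of test steps.

**Proximity Property:** If $f(x^\alpha)\le f(x^\alpha+\alpha d)$ for all $d\in N$, then $f$ has a minimizer within a prescribed $\ell_\infty$-distance of $x^\alpha$.

With their natural neighborhoods, L-convex and M-convex functions admit the distance $(n-1)(\alpha-1)$ [5, 6]. Murota and Tamura [10] obtained a linear bound for essentially bounded L$_2$-convex functions, and a quadratic bound for M$_2$-convex functions under a condition on the two summands. Linear bounds are also known for discrete midpoint convex functions [8] and for their directed variant [13].

All these functions are integrally convex in the sense of Favati and Tardella [3]. For this whole class and $N=\{-1,0,1\}^n$, Murota and Tamura [10] announced the bound $n!(\alpha-1)$ and asked for a tighter one. Moriguchi, Murota, Tamura and Tardella [7] proved the upper bound $(n+1)!\,2^{1-n}(\alpha-1)$. They also derived the lower bound $(n-2)^2(\alpha-1)/4$ from an example in [10]. These are the best published bounds that we know (see also the survey [11]).

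This paper shows that the distance can be exponential in a power of $n$, even if the neighborhood is redesigned. For an absolute constant $c>0$ and all large $n$, our results are as follows.

- For $N=\{-1,0,1\}^n$ and every sufficiently large $\alpha$, the proximity distance is at least $\exp(cn^{2/15})\,\alpha$. Together with [7], it is therefore $2^{n^{\Theta(1)}}\alpha$ for such $\alpha$.
- For every $N\subseteq\mathbf Z^n$ with $|N|\le n^{n/16}$, of any shape and diameter, and every sufficiently large $\alpha$, the proximity distance is at least $\exp(cn^{1/120})\,\alpha$.

The threshold for $\alpha$ depends on $n$ and $N$, and we do not estimate it.

We start from a smooth convex function that has the desired values but need not be integrally convex. We then add a small, rapidly oscillating function. At each point, the new Hessian divides the variables into blocks that can be rounded almost independently, and this yields integral convexity on a fine lattice.

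Changing derivatives by small oscillations is the method of convex integration of Nash [12] and Gromov [4]; see Müller and Šverák [9] for its formulation through rank-one directions. Our arrangement of rank-one segments was suggested by the staircase laminates of [1, 2]. Laminate constructions usually control derivatives only almost everywhere, whereas integral convexity tolerates no exceptional point. We obtain control everywhere by sweeping a hypersurface through the space of matrices, in analogy with the continuity principle of several complex variables.

Section 2 gives the definitions and states the main theorem and its ingredients. Section 3 contains the proofs.

## 2 Definitions, Proximity Bounds and Auxiliary Theorems

We identify a symmetric matrix with its quadratic form, and inequalities between forms are pointwise. For a vector $x$ we write $x^2=xx^\top$. We denote unit vectors by $e_i$ and the all-one vector by $\mathbf 1$.

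### 2.1 Integrally Convex Functions

For $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ and $x\in\mathbf R^n$, let $\tilde f(x)$ be the minimum of $\sum_z\lambda_zf(z)$ over all representations $x=\sum_z\lambda_zz$ as a convex combination of integer points with $\lfloor x\rfloor\le z\le\lceil x\rceil$. The function $f$ is *integrally convex* if $\tilde f$ is convex. We use the following local criterion.

**Theorem 2.1** ([3]; see [7, Theorem 2.4]) *Suppose that $\operatorname{dom}f$ is an integer box. Then $f$ is integrally convex if and only if $2\tilde f((x+x')/2)\le f(x)+f(x')$ for all $x,x'\in\operatorname{dom}f$ with $\|x-x'\|_\infty=2$.*

Let $B_N(\alpha)$ be the supremum of the $\ell_\infty$-distance from $x^\alpha$ to $\arg\min f$, taken over all integrally convex $f$ having a minimizer and all $x^\alpha\in\operatorname{dom}f$ with
$$f(x^\alpha)\le f(x^\alpha+\alpha d)\qquad(\forall d\in N).$$

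**Theorem 2.2** ([7, Theorem 5.1]) *For $N=\{-1,0,1\}^n$ we have $B_N(\alpha)\le(n+1)!\,2^{1-n}(\alpha-1)$.*

Our main theorem is the following.

**Theorem 2.3** (Lower bound theorem) *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le\rho\le n^{1/16}$, and $N\subseteq\mathbf Z^n$ with $|N|\le\rho^n$. For every sufficiently large integer $\alpha$, there is an integrally convex function $f$ whose effective domain is a bounded box containing $\mathbf 0$, such that $f(\mathbf 0)\le f(\alpha d)$ for all $d\in N$ and*
$$\|x^*\|_\infty\ \ge\ \exp\!\big(cn^{2/15}/\rho^2\big)\,\alpha\qquad(\forall x^*\in\arg\min f).$$

The two statements of the introduction are the cases $\rho=3$ and $\rho=n^{1/16}$.

**Remark 2.4** Theorem 2.3 excludes every proximity bound $\beta(n)(\alpha-1)$ with $\beta(n)=\exp(n^{o(1)})$, for all neighborhoods with at most $n^{n/16}$ points. It gives no information for a fixed $\alpha$ such as $\alpha=2$. We do not claim that the exponent $2/15$ is optimal.

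### 2.2 Block Forms

Fix an integer $k\ge2$ and a real number $J\ge18k$, and put $s_0=1/(4k^2n)$. Let $r\in(0,1]^n$. A quadratic form $G$ on $\mathbf R\times\mathbf R^n$ is a *block form for $r$* if $G(\eta,y)$ is the minimum of
$$J\sum_{b=1}^k\xi_b^2+\frac{\xi_k^2}{s}+\omega(\xi_j-\xi_k)^2+\sum_{i=1}^n\frac{(y_i-p_i\cdot\xi)^2}{M_i}\tag{2.1}$$
over $\xi\in\mathbf R^k$ with $\frac1k\sum_b\xi_b=\eta$ and $\xi_b=\xi_k$ for $b>j$. The data must satisfy:

**(B1)** $M_i\ge1/(2r_i)$, and each $p_i\in\mathbf R^k$ is a probability vector. The sum of $1/M_i$ over those $i$ for which $p_i$ is not a unit vector is at most $2k+1$.

**(B2)** $1\le j\le k$, $s>0$ and $\omega\in[0,\infty]$, where $\omega=\infty$ imposes $\xi_j=\xi_k$. Either $j=k$ or $s\le2s_0$.

Thus, apart from exceptions of small total weight, each $y_i$ is tied to one of $k$ block variables whose average is $\eta$.

Let $\varphi:\mathbf R\to[-1,1]$ be the 4-periodic function with $\varphi(t)=t$ on $[-1,1]$ and $\varphi(t)=2-t$ on $[1,3]$. It is 1-Lipschitz and preserves the parity of integers. Applied componentwise to $\{0,\pm1,\pm2\}^n$, it corresponds to the directed rounding of [13].

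**Lemma 2.5** (Rounding lemma) *Let $G$ be a block form for $r$, and let $I\subseteq\{1,\dots,n\}$ satisfy $\sum_{i\notin I}r_i\le1/2$. For $\eta\in\mathbf R$ and $y\in\{0,\pm1,\pm2\}^n$ there is $\Delta\ge0$ such that both of the following hold.*

(a) *Some $\eta'$ with $|\eta'-\eta|\le\Delta/k$ satisfies $G(\eta',\varphi(y))\le G(\eta,y)-J\Delta$.*

(b) *There are $\eta''$ with $|\eta''|\le2/k$ and signs $\epsilon_i$ $(i\in I)$ such that $G(\eta'',\sigma)\le G(\eta,y)-J\Delta+12k$ for every $\sigma\in[-1,1]^n$ with $\sigma_i=\epsilon_i\varphi(y_i)$ $(i\in I)$.*

The key to Theorem 2.3 is that a single block can be split into $k$ blocks by an arbitrarily small perturbation of the function.

**Theorem 2.6** (Splitting theorem) *Let $\Omega\subseteq\mathbf R\times\mathbf R^n$ be compact, let $r:\Omega\to(0,1]^n$ be continuous, and let $\delta>0$. There is a smooth function $P$ with $|P|,\|\nabla P\|\le\delta$ on $\Omega$ such that, for every $x\in\Omega$, the form*
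$$H(\eta,y)=\sum_ir_i(x)(y_i-\eta)^2+(6k+kJ)\eta^2+\nabla^2P(x)(\eta,y)$$
*satisfies $(1-\delta)G\le H\le(1+\delta)G$ for some block form $G$ for $r(x)$.*

### 2.3 Flexible Points

Let $\Phi$ be a $C^2$ function on an open set of symmetric matrices. We say that $\Phi$ is *flexible* at a point if there are vectors $u,v$ such that, at this point,
$$\Phi'(u^2)=\Phi'(v^2)=0,\quad \Phi'(uv^\top+vu^\top)\ne0,\quad \Phi''(u^2,u^2)<0,\quad\Phi''(v^2,v^2)<0 .$$
Theorem 2.6 will be deduced from the following general result.

**Theorem 2.7** (Sweeping theorem) *Let $\mathcal P$ be a compact metric space and $\mathcal O$ an open set of symmetric $d\times d$ matrices. Let $\Phi_c(r,Q)$ be continuous on $[0,c_1]\times\mathcal P\times\mathcal O$, together with $\partial_c\Phi$ and its first two derivatives in $Q$. Assume that $\{\Phi\le1/2\}$ is compact, and that $\Phi_c(r,\cdot)$ is flexible wherever $\Phi=0$ and $\partial_c\Phi\le0$.*

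*Let $\Omega\subseteq\mathbf R^d$ be compact and let $(r,Q):\Omega\to\mathcal P\times\mathcal O$ be continuous with $\Phi_{c_1}(r,Q)<0$. Then for every $\delta>0$ there is a smooth $P$ such that, everywhere on $\Omega$,*
$$|P|,\|\nabla P\|\le\delta,\qquad Q+\nabla^2P\in\mathcal O,\qquad\Phi_0(r,Q+\nabla^2P)<0 .$$

## 3 Proofs

We first derive Theorem 2.3 from Lemma 2.5 and Theorem 2.6, and then prove the auxiliary results. Notation introduced in a subsection is local to it.

### 3.1 Proof of Theorem 2.3

Throughout, $n$ is large and $C$ denotes absolute constants. Put
$$k=\lceil n^{1/3}\rceil,\quad R=\lceil n^{2/15}\rceil,\quad J=48k\sqrt R,\quad K_0=6k+kJ,\quad K_1=20(RK_0+n/R),$$
$$\varepsilon=\frac1{40\rho},\qquad\Gamma=\frac1{24},\qquad\mu=\frac{\Gamma\varepsilon^2}8,\qquad T=\exp\frac{\mu n}{4K_1}.$$
Then $K_1\le Cn/R$, $1/R=o(\mu)$ and $\log T\ge n^{2/15}/(C\rho^2)\ge n^{1/120}/C$.

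**Step 1: a direction far from all test steps.** For $\theta\in[1/4,3/4]^n$ define
$$h_i(v)=\int_1^2(v-u)_+\,du-\theta_iv+\theta_i+\theta_i^2/2 .$$
This function is convex and equals $(v-1-\theta_i)^2/2$ on $[1,2]$. It is nonnegative, and $h_i(v)\ge v/4-3/2$ for $v\ge0$. We claim that $\theta$ can be chosen so that
$$\sum_ih_i(y_i/t)\ge\varepsilon^2n/2\qquad(t>0,\ y=\mathbf 1+n^2d,\ d\in N,\ d\ge\mathbf 0).\tag{3.1}$$

Truncating $y_i/t$ to $[1,2]$ does not increase $h_i$. For fixed $d$, the truncated vector traces a coordinatewise monotone curve of length at most $n$. The Euclidean $\varepsilon\sqrt n$-neighborhood of this curve is covered by at most $n/\varepsilon+1$ balls of radius $2\varepsilon\sqrt n$, each of volume at most $(9\varepsilon)^n$. Since $\rho^n(n/\varepsilon+1)(9\varepsilon)^n<2^{-n}$, some $\mathbf 1+\theta$ avoids all these neighborhoods. This proves (3.1).

**Step 2: a smooth function.** Choose a smooth $g$ with $g(0)=g'(0)=0$ such that $g''$ is supported in $(1-1/(6R),1)$, $0\le g''\le1/2$ and $\int g''=\Gamma/R$. Then $|g(v)-vg'(v)|\le\Gamma/R$. Put $\kappa_l=1+l/R$ for $l=1,\dots,R$. We work on the compact convex set
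$$y\in[1/2,3T]^n,\qquad t\in[t_0,t_1],\qquad|\eta_l-\kappa_lt|\le t/(8R)\quad(l=1,\dots,R),$$
where $t_0>0$ is small and $t_1>T$ is large. On this set $1\le\eta_l/t\le3$, and the sets $I_l=\{i\mid g''(y_i/\eta_l)\neq0\}$ are pairwise disjoint.

For a small $\delta\le1/(2n)$, apply Theorem 2.6 on $[t_0,3t_1]\times[1/2,3T]^n$ with
$$r_i(\eta,y)=\delta+(y_i/\eta)\,g''(y_i/\eta).$$
With the resulting $P$, define
$$\begin{aligned}F(y,t,\eta)={}&\sum_{l=1}^R\Big[\sum_i\eta_l\,g(y_i/\eta_l)+\frac{P(\eta_l,y)}{\eta_l}+\frac{n(\eta_l-\kappa_lt)^2}{t}\Big]\\&+\Gamma\sum_i\big((\theta_i+\theta_i^2/2)t-\theta_iy_i\big)-\mu nt+K_1t\log t+\frac{\|y\|_2^2}{9T^2},\end{aligned}$$
and let $\bar F(y)=\min_{t,\eta}F(y,t,\eta)$.

This minimum is attained only in the interior. Indeed, when $\eta_l-\kappa_lt=\pm t/(8R)$, the term $\pm n/(4R)$ dominates $\partial F/\partial\eta_l$. Moreover, the derivative of $F$ in the direction $(0,t,\eta)$ is $t(K_1\log t+O(n))$. It is negative at $t_0$ and positive at $t_1$ for suitable $t_0,t_1$, which we fix before $\delta$.

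**Step 3: the Hessian.** We mark increments by dots. The Hessian of $\eta g(y/\eta)$ is $g''(v)(\dot y-v\dot\eta)^2/\eta$ with $v=y/\eta$, and
$$(\dot y-v\dot\eta)^2=v(\dot y-\dot\eta)^2+(1-v)\dot y^2-v(1-v)\dot\eta^2 .$$
Also, $\eta\nabla^2(P/\eta)-\nabla^2P$ tends to zero with $\delta$. Hence, up to an error tending to zero with $\delta$, the form $t\nabla^2F$ equals
$$\sum_l\frac t{\eta_l}H_l(\dot\eta_l,\dot y)+\sum_ia_i\dot y_i^2+\Psi(\dot t,\dot\eta).\tag{3.2}$$
Here $H_l$ is the form of Theorem 2.6 at $(\eta_l,y)$. The $a_i$ are bounded, independent of $\delta$, and at least $a=2t_0/(9T^2)$. Finally,
$$\Psi=2n\sum_l\Big(\dot\eta_l-\frac{\eta_l}t\dot t\Big)^2+K_1\dot t^2-\sum_l\frac t{\eta_l}(K_0+\zeta_l)\dot\eta_l^2,$$
where $\zeta_l$ is the sum of $v(1-v)g''(v)$ over $v=y_i/\eta_l$. Disjointness of the $I_l$ gives $\sum_l\zeta_l\le n/R$. Using $\dot\eta_l^2\le2(\dot\eta_l-\eta_l\dot t/t)^2+18\dot t^2$, we obtain
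$$\Psi\ge n\sum_l(\dot\eta_l-\eta_l\dot t/t)^2+K_1\dot t^2/10,\qquad\Psi(0,\dot\eta)\le2k^3\|\dot\eta\|_2^2 .$$

Let $H^0$ be (3.2) with each $H_l$ replaced by its block form $G_l$. Its least eigenvalue has a positive lower bound independent of $\delta$. Therefore
$$(1-o(1))H^0\le t\nabla^2F\le(1+o(1))H^0\qquad(\delta\to0),\tag{3.3}$$
uniformly. In particular, $F$ is strictly convex. By the implicit function theorem, $\bar F$ is smooth, and $\nabla^2\bar F$ is obtained from $\nabla^2F$ at the minimizer by minimizing over $(\dot t,\dot\eta)$.

**Step 4: rounding.** Let $z\in\mathbf Z^n$ with $\|z\|_\infty=2$, and let $(\dot t,\dot\eta)$ be arbitrary. Apply Lemma 2.5 to each $G_l$ with $I_l$ and $(\dot\eta_l,z)$. Let $\Delta$ be the sum of the resulting numbers, and put $\psi=\Psi(\dot t,\dot\eta)$. We compare two roundings.

Using (a) for every $l$ and keeping $\dot t$ changes $\sum_l(t/\eta_l)G_l+\Psi$ by at most
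$$2\sqrt{2k\psi}\,\Delta+2k\Delta^2-J\Delta/3.\tag{3.4}$$
Since the $I_l$ are disjoint, we may instead use (b) for every $l$, with $\sigma_i=\varphi(z_i)$ outside $\bigcup_lI_l$, and replace $\dot t$ by $0$. The change is then at most
$$12Rk+8Rk-\psi-J\Delta/3.\tag{3.5}$$
If (3.5) is positive, then $\psi<20Rk$ and $\Delta<\frac54\sqrt R$. In that case (3.4) is at most $(2\sqrt{40}+\frac52-16)k\sqrt R\,\Delta\le0$.

Both roundings decrease $\sum_ia_i\dot y_i^2$ by at least $4a$. Thus one of them decreases $H^0$ by at least $4a$. Furthermore, $H^0(z,0,0)$ is bounded independently of $\delta$, because $G_l(0,z)\le8n$. By (3.3) we can now fix $\delta$ so that, at every $y$ and for every such $z$, there is $\sigma\in\{0,\pm1\}^n$ with
$$\sigma\equiv z\pmod2,\qquad\nabla^2\bar F(y)(\sigma)\le\nabla^2\bar F(y)(z)-a/t_1 .\tag{3.6}$$

Define $f(x)=\bar F(\mathbf 1+n^2x/\alpha)$ for integer $x$ with $0\le x_i\le(2T-1)\alpha/n^2$, and $f(x)=+\infty$ otherwise. Let $x,x'\in\operatorname{dom}f$ with $z=x-x'$ and $\|z\|_\infty=2$. Put $\bar x=(x+x')/2$, and take $\sigma$ from (3.6) at $y=\mathbf 1+n^2\bar x/\alpha$. The points $\bar x\pm\sigma/2$ are integral and lie between $\lfloor\bar x\rfloor$ and $\lceil\bar x\rceil$. For sufficiently large $\alpha$, Taylor's formula and uniform continuity of $\nabla^2\bar F$ give
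$$f(\bar x+\sigma/2)+f(\bar x-\sigma/2)\le f(x)+f(x').$$
By Theorem 2.1, $f$ is integrally convex.

**Step 5: the values.** We have $\eta_lg(y_i/\eta_l)=(\Gamma/R)(y_i-\kappa_lt)_++O(t/R^2)$. Summing over $l$ gives
$$F=\Gamma t\sum_ih_i(y_i/t)-\mu nt+K_1t\log t+O(nt/R+n),\tag{3.7}$$
with an absolute implied constant. Taking $t=1$ shows that $\bar F(\mathbf 1)\le Cn$.

Let $d\in N\setminus\{\mathbf 0\}$ with $\alpha d\in\operatorname{dom}f$, and put $y=\mathbf 1+n^2d$. Averaging (3.1) with $\sum_ih_i(y_i/t)\ge\|y\|_\infty/(4t)-3/2$ gives
$$\Gamma t\sum_ih_i(y_i/t)\ge2\mu nt+\Gamma\|y\|_\infty/8-\Gamma t .$$
Since $t\log t\ge-1$ and $1/R=o(\mu)$, it follows that $\bar F(y)\ge\Gamma n^2/8-Cn>\bar F(\mathbf 1)$. Hence $f(\mathbf 0)\le f(\alpha d)$ for all $d\in N$.

On the other hand, (3.7) with $t=T$ gives $\bar F(T(\mathbf 1+\theta))\le-\mu nT/2$. Thus $\min f\le-\mu nT/3$ for large $\alpha$.

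We also have $F\ge-Cn\|y\|_\infty$ whenever $y\ge\mathbf 1$. This is immediate from (3.7) if $t\le\|y\|_\infty$; otherwise it follows because every $h_i(y_i/t)$ is at least $1/32$. Consequently every minimizer of $f$ satisfies
$$\|x^*\|_\infty\ge(\mu T/C-1)\,\alpha/n^2 .$$
The lower bound on $\log T$ completes the proof. ∎

### 3.2 Proof of Lemma 2.5

Let $\xi$ attain the minimum in (2.1). Put $\xi'=\varphi(\xi)$ and $\Delta=\|\xi-\xi'\|_1$, and let $\eta'$ be the average of the $\xi'_b$. The equalities among the $\xi_b$ are preserved, and $|\eta'-\eta|\le\Delta/k$.

Since $t^2-\varphi(t)^2\ge2|t-\varphi(t)|$, the first term of (2.1) decreases by at least $2J\Delta$. The second and third terms do not increase.

Call $i$ *regular* if $i\in I$ and $p_i$ is a unit vector. The term of a regular $i$ does not increase, since $\varphi$ is 1-Lipschitz. For the other indices, the weights $1/M_i$ sum to at most $2k+2\le3k$. As $p_i\cdot\xi'\in[-1,1]$ is fixed by $\varphi$, we have
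$$(\varphi(y_i)-p_i\cdot\xi')^2\le(y_i-p_i\cdot\xi')^2\le(y_i-p_i\cdot\xi)^2+6\Delta .$$
The total change is at most $-2J\Delta+18k\Delta\le-J\Delta$, which proves (a).

For (b), suppose first that $j=k$ or $|\xi_k|\le1/k$. The sum of the $\xi'_b$ over each of the groups $\{1\},\dots,\{j-1\},\{j,\dots,k\}$ has absolute value at most 2. Choosing one sign per group greedily, we make the absolute value of the total at most 2. Give each regular index the sign of its block. Then only the terms of nonregular indices change, and their new sum is at most $4\cdot3k$.

In the remaining case, $s\le2s_0$ and $|\xi_k|>1/k$, so $G(\eta,y)\ge2n+2J\Delta$. The choice $\xi=\mathbf 0$ gives $G(0,\sigma)\le2n$ for all $\sigma\in[-1,1]^n$. ∎

### 3.3 Proof of Theorem 2.6

We use the coordinates $(\eta,y_1-\eta,\dots,y_n-\eta)$, indexed by $0,\dots,n$, and set the term $kJ\eta^2$ aside. The form to be corrected is then $Q^0=\operatorname{diag}(6k,r_1,\dots,r_n)$. Put
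$$U=e_0^2+k\sum_{i\ge1}e_i^2,\qquad c_1=\frac1{6k}-s_0,\qquad\Pi(r)=(Q^0)^{-1}-c_1U .$$
Thus $\Pi_{00}=s_0$ and $\Pi_{ii}\ge1/r_i-1/6$ for $i\geq1$. For $1\le j<k$ put
$$q_j=\frac1{k-j+1},\qquad\lambda_j=\frac1{J(1-q_j)}.$$

We work with $W=Q^{-1}-\Pi(r)$ in place of $Q$. The plan is to build a family of rank-one segments, each of which separates one more block, and to apply Theorem 2.7 to a thickening of this family.

**The thickening.** Let $\psi$ be a smooth, convex, unbounded function that vanishes on $(-\infty,0]$ and has $\psi',\psi''\le1$. For a symmetric matrix $E$ with $E_{ii}>-1$ $(i\ge1)$, put $d_0=1$ and $d_i=1+E_{ii}$, and define
$$\Theta_c(E)=AE_{00}^2+\sum_{i\ge1}e^{-A(E_{ii}+1/4)}+A\sum_{0\le i<l\le n}\frac{E_{il}^2}{d_i+d_l}+\sum_{i\ge1}\psi(E_{ii}+kc-2L)+c-1 .$$
The constants will be chosen in the order $A$ large, $\beta$ small, $\beta'$ small, $L$ large.

The function $\Theta_c$ is strictly convex. The set $\{\Theta_c\le2\}$ is compact, and $E_{ii}\ge-1/3$ on it. On this set, the first two derivatives of $\Theta_c$ are bounded independently of $L$. Write $\ell=-\Theta_c'(E)$. For every small $\beta$, Taylor's formula gives $\beta'\in(0,\beta)$, independent of $L$, such that
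$$\Theta_c(E)=0,\quad\ell(U)\le-1,\quad\|X\|\le\beta'\quad\Longrightarrow\quad\Theta_c(E-\beta U+X)\le-\beta/2.\tag{3.8}$$

Next suppose that $\Theta_c(E)\le0$ and $E_{ii}\ge L-1$ for some $i\ge1$. Let $Y$ be supported on row and column $i$, with entries of absolute value at most $n+1$ and with $Y_{ii}\le0$. Adding $Y$ does not increase the $\psi$-terms, and it changes the other terms by $O(L^{-1/2})$. Hence, for large $L$,
$$\Theta_c(E+Y)\le\Theta_c(E)+\beta/4.\tag{3.9}$$

We also regard $\ell$ as a quadratic form on vectors, $\ell(x)=\ell(x^2)$, with associated bilinear form $\ell(x,x')$.

**The segments.** We construct a finite tree. A node is a tuple $\nu=(j,B,m,D)$ consisting of a level $j\le k$, a matrix $B$, a vector $m\in[0,1]^n$ and a set $D\subseteq\{1,\dots,n-1\}$. The root is $(1,0,\mathbf 1,\emptyset)$, and the nodes of level $k$ are terminal.

For $j<k$, let $\mathcal A_\nu$ consist of the $\gamma\in[0,1]^n$ such that $\gamma_i=q_j$ on $D\cup\{n\}$ and at most one other coordinate is nonintegral. This set is the edge graph of a cube. Put
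$$x(\gamma)=q_je_0+\sum_{i\ge1}m_i(\gamma_i-q_j)e_i .$$
The node has two kinds of children:

- $(j,\ B+\beta U+ne_i^2,\ m,\ D\cup\{i\})$ for each $i\notin D\cup\{n\}$;
- $(j+1,\ B+\beta U+\lambda_jx(\gamma)^2,\ (m_i(1-\gamma_i))_i,\ \emptyset)$ for each $\gamma$ in a finite subset of $\mathcal A_\nu$. This subset is chosen to approximate every $\lambda_jx(\gamma)^2$ within $\beta'/3$.

The tree has depth at most $kn$. We require $(kn+1)\beta+\sqrt{3/A}\le s_0/2$. Choose $o_\nu\in[0,\beta'/3]$ so that the numbers $B_{nn}+o_\nu$ are distinct. Let $h(\lambda)=h_0e^{\Lambda\lambda}$, where $\Lambda$ is large in terms of $n$ and $A$, and $h_0>0$ is so small that $h\le\beta'/3$ and $h'\le1$ on $[0,1]$.

The compact parameter space $Z$ has two kinds of points, each with a *center* $C_z(c)$.

- A *moving* parameter is $z=(\nu,\gamma,\lambda)$, with $\nu$ nonterminal, $\gamma\in\mathcal A_\nu$ and $0\le\lambda\le\lambda_j$. Its center is $B+\lambda x(\gamma)^2+h(\lambda)e_0^2+o_\nu e_n^2+cU$.
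- A *terminal* parameter is $z=(\nu,\vartheta)$, with $\nu$ terminal and $0\le\vartheta\le1$. Its center is $B+(c+\vartheta(2-c))U$.

The centers are bounded independently of $L$. Put
$$\tau_z(c,W)=\Theta_c(W-C_z(c)),\qquad\tau=\min_z\tau_z .$$
To make $\tau_z$ smooth on all matrices, compose it with a smooth nondecreasing function that is the identity below 2 and constant above 3, and extend it by that constant. Equip $Z$ with counting measure on nodes, length measure on each $\mathcal A_\nu$ (a unit mass if it is a point), and Lebesgue measure in $\lambda$ and $\vartheta$. Then
$$\Phi^\varepsilon_c(W)=-\varepsilon\log\int_Ze^{-\tau_z(c,W)/\varepsilon}\,dz$$
converges uniformly to $\tau$ as $\varepsilon\to0$.

We first identify what is obtained at $c=0$.

**Proposition 3.1** *If $\tau(c,W)\le1$, then $\Pi(r)+W$ is positive definite. If moreover $c=0$, then $(\Pi(r)+W)^{-1}+kJ\eta^2$ lies between $(1-\delta)G$ and $(1+\delta)G$ for a block form $G$ for $r$.*

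*Proof.* Take $z$ with $\tau_z\le1$, let $j$ be its level, and put $E=W-C_z(c)$. Deleting the off-diagonal entries of $E$ turns $\Pi+W$ into
$$W_0=\operatorname{diag}(s,M_1,\dots,M_n)+\sum_{b<k}\hat\lambda_bx_b^2 .$$
Here $x_b=x(\gamma^b)$ is the vector used at level $b$, with weights $m^b$. We have $\hat\lambda_b=\lambda_b$ for $b<j$. If $j<k$, then $\hat\lambda_j=\lambda$, and we put $\hat\lambda_b=0$ and $\gamma^b=\mathbf 0$ for $b>j$.

We have $s\ge s_0/2$, $M_i\ge1/r_i-1/2\ge1/(2r_i)$ and $d_i\le3M_i$. Moreover $E_{il}^2\le3(d_i+d_l)/A$. Hence $E_{il}/\sqrt{M_iM_l}$ and $E_{0i}/\sqrt{sM_i}$ tend to zero uniformly as $A\to\infty$. For large $A$, the matrix $\Pi+W$ is therefore positive definite, and its inverse lies between $(1-\delta)W_0^{-1}$ and $(1+\delta)W_0^{-1}$.

It remains to show that $W_0^{-1}+kJ\eta^2$ is a block form when $c=0$. The value $W_0^{-1}(w)$ is the minimum of
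$$\zeta^2/s+\sum_bt_b^2/\hat\lambda_b+\sum_iu_i^2/M_i\quad\text{subject to}\quad w=\zeta e_0+\sum_bt_bx_b+\sum_{i\ge1}u_ie_i,$$
where $t_b=0$ if $\hat\lambda_b=0$. Change variables by
$$\xi_k=\eta_k=\zeta,\qquad\xi_b=\eta_{b+1}+t_b,\qquad\eta_b=\eta_{b+1}+q_bt_b .$$
Then $\eta_b$ is the average of $\xi_b,\dots,\xi_k$, and $\eta_1=\eta$. The identity
$$m_i^b\eta_b+m_i^b(\gamma_i^b-q_b)t_b=m_i^b\gamma_i^b\xi_b+m_i^{b+1}\eta_{b+1}$$
shows that $u_i=y_i-p_i\cdot\xi$ for the probability vector $p_i=(m_i^1\gamma_i^1,\dots,m_i^{k-1}\gamma_i^{k-1},m_i^k)$. Summing the identities $\eta_b^2+q_b(1-q_b)t_b^2=q_b\xi_b^2+(1-q_b)\eta_{b+1}^2$ with weights $J/q_b$ gives
$$kJ\eta^2+\sum_{b<k}t_b^2/\lambda_b=J\sum_b\xi_b^2 .$$
This yields (2.1), with $\omega=1/\lambda-1/\lambda_j$ if $j<k$. In that case $s\le2s_0$, so (B2) holds.

If $p_i$ is not a unit vector, then some $\gamma^b_i$ is nonintegral. Indices that ever belonged to $D$ have $M_i\ge n$ and contribute at most 1 to the sum in (B1). The others are the index $n$ and at most one index per level, and they contribute at most $2k$. ∎

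Now suppose $\tau(c,W)=0$. Call $z$ *active* if $\tau_z(c,W)=0$, and *forward* if in addition $\partial_c\tau_z\le0$. Put $E_z=W-C_z(c)$ and $\ell_z=-\Theta_c'(E_z)$. For $i\ge1$ we have $\ell_z(e_i)=\ell_i^+-\psi_i'$, where $\psi'_i\ge0$ is the derivative of the $i$th $\psi$-term and $\ell_i^+>0$. Since an active $z$ minimizes $\tau_z$, every feasible first-order variation $\dot C$ of its center satisfies
$$\ell_z(\dot C)\ge0.\tag{3.10}$$

**Proposition 3.2** *Every active $z$ satisfies $\partial_c\tau_z\ge\ell_z(U)+1$. A forward $z$ is a moving parameter $(\nu,\gamma,\lambda)$, and with $x=x(\gamma)$ the following hold.*

(a) *$0<\lambda<\lambda_j$, $\ell_z(e_0)\le-1$ and $\ell_z(x)=-h'(\lambda)\ell_z(e_0)>0$.*

(b) *There is $i\ge1$ such that $\ell_{z'}(e_i)>0$ for all active $z'$.*

(c) *The form $\ell_z$ has rank at least 3.*

*Proof.* For terminal $z$ we have $\partial_c\tau_z=(1-\vartheta)\ell_z(U)+k\sum_i\psi_i'+1$. By (3.10), $\ell_z(U)\ge0$ if $\vartheta<1$, and $\ell_z(U)\le0$ if $\vartheta>0$. Thus $\partial_c\tau_z\ge1+\max\{0,\ell_z(U)\}$. For moving $z$,
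$$\partial_c\tau_z=\ell_z(U)+k\sum_i\psi_i'+1=\ell_z(e_0)+k\sum_i\ell_i^++1 .$$
This proves the first two assertions. Let $z$ be forward, and write $\ell=\ell_z$ and $q=q_j$. Then
$$\ell(U)\le\ell(e_0)+k\sum_i\ell_i^+\le-1.\tag{3.11}$$

(a) If $\lambda=\lambda_j$, then some child of the second kind has a center within $\beta'$ of $C_z(c)+\beta U$. By (3.8) we get $\tau<0$, a contradiction.

If $\lambda=0$, then every $\gamma\in\mathcal A_\nu$ gives the same center. So (3.10) yields $\ell(x(\gamma))\ge-h'(0)\ell(e_0)>0$ for all $\gamma$. Choose the free coordinates of $\gamma$ independently in $\{0,1\}$ with mean $q$. Since $q\ge1/k$,
$$\mathbf E\,\ell(x(\gamma))\le q^2\ell(e_0)+q\sum_i\ell_i^+\le q^2\Big(\ell(e_0)+k\sum_i\ell_i^+\Big)<0,$$
again a contradiction. Thus $\lambda$ is interior, and (3.10) and (3.11) give (a).

(b) Let $I=\{i\notin D\cup\{n\}\mid m_i>0\}$. This set is nonempty, for otherwise $x=qe_0$ and $\ell(x)<0$. Suppose that $(E_z)_{ii}\ge L$ for some $i\in I$. Pass to the child of the first kind for $i$, keeping $\lambda$ and replacing $\gamma_i$ by $q$. This changes $E_z$ by $-\beta U+X+Y$, with $X$ and $Y$ as in (3.8) and (3.9). We get $\tau\le-\beta/4$, a contradiction.

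Hence $(E_z)_{ii}<L$. Since the centers are bounded independently of $L$, every active $z'$ has $(E_{z'})_{ii}+kc<2L$. Therefore $\ell_{z'}(e_i)>0$ for every $i\in I$.

(c) The form $\ell$ is indefinite by (a). If it has rank 2, then $\ell(w)=\xi(w)\xi'(w)$ for two linear functions $\xi,\xi'$, and we may assume $\xi(x),\xi'(x)>0$. For $i\in I$, the numbers $\xi(e_i)$ and $\xi'(e_i)$ are nonzero and have the same sign, since $\ell(e_i)>0$. The number $\ell(x,e_i)$ has this sign too.

If some $\gamma_i$ with $i\in I$ were nonintegral, (3.10) would give $\ell(x,e_i)=0$, which is impossible. Coordinates with $m_i=0$ do not affect $x$, so we may take $\gamma$ to be a vertex of $\mathcal A_\nu$. Then (3.10) gives $\ell(x,w_i)\ge0$ for the inward directions $w_i=(1-2\gamma_i)e_i$, $i\in I$. Hence $\xi(w_i),\xi'(w_i)>0$. But $qe_0-x$ is a nonnegative combination of the $w_i$. Therefore $\ell(e_0)>0$, contrary to (a). ∎

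We need two elementary facts. A vector $u$ is *null* for $\ell$ if $\ell(u)=0$.

**Lemma 3.3** *Let $\ell$ be an indefinite quadratic form of rank at least 3.*

(a) *Every neighborhood of a null vector contains null vectors $u,v$ with $\ell(u,v)\neq0$.*

(b) *A quadratic form vanishing on all null vectors of $\ell$ is a multiple of $\ell$.*

*Proof.* (a) Null vectors outside the radical are dense among null vectors; let $u$ be one of them. Choose a null $u'$ with $\ell(u,u')=1$, and choose $w$ with $\ell(u,w)=\ell(u',w)=0$ and $\ell(w)\neq0$. For small $t\ne0$, take $v=u+tw-t^2\ell(w)u'/2$.

(b) If $\ell(w)>0>\ell(w')$, the plane spanned by $w$ and $w'$ contains two null lines, so the two forms are proportional on it. Their ratio is therefore constant on $\{\ell\ne0\}$. ∎

**Proposition 3.4** *For all small $\varepsilon$, the function $\Phi_c^\varepsilon$ is flexible wherever $\Phi^\varepsilon=0$ and $\partial_c\Phi^\varepsilon\le0$.*

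*Proof.* Suppose that there are counterexamples $(c_\varepsilon,W_\varepsilon)$ along a sequence $\varepsilon\to0$. Let $\mathbf E$ and $\operatorname{Var}$ refer to the probability measure proportional to $e^{-\tau_z(c_\varepsilon,W_\varepsilon)/\varepsilon}dz$. Then $\partial_c\Phi^\varepsilon=\mathbf E\,\partial_c\tau_z$, $(\Phi^\varepsilon)'=\mathbf E\,\tau_z'$, and
$$(\Phi^\varepsilon)''(X,X)=\mathbf E\,\tau_z''(X,X)-\varepsilon^{-1}\operatorname{Var}\tau_z'(X).\tag{3.12}$$

Pass to a subsequence along which the points converge to $(c,W)$ and the measures converge weakly to $\pi$. Then $\tau(c,W)=0$, the measure $\pi$ is supported on active parameters, and $\int\partial_c\tau_z\,d\pi\le0$. So the support of $\pi$ contains a forward parameter $z_0$. By Proposition 3.2, the form $\bar\ell=\int\ell_z\,d\pi$ has $\bar\ell(U)\le-1$ and $\bar\ell(e_i)>0$ for some $i$. It is therefore indefinite.

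Call a vector $u$ *concave* if $\limsup(\Phi^\varepsilon)''(u_\varepsilon^2,u_\varepsilon^2)<0$ whenever $u_\varepsilon\to u$. It suffices to find concave null vectors $u,v$ of $\bar\ell$ with $\bar\ell(u,v)\ne0$. Indeed, $\bar\ell$ is then nondegenerate and indefinite on their span. Within this span they can be perturbed to null vectors of $(\Phi^\varepsilon)'$, which witness flexibility for small $\varepsilon$.

*Case 1: $E_z$ is not constant on the support of $\pi$.* By (3.12), a null vector $u$ of $\bar\ell$ is concave if $\ell_z(u)\neq0$ for some $z$ in the support.

Suppose that $\bar\ell$ has rank 2, so that its null vectors form two hyperplanes. The form $\ell_{z_0}$ has rank at least 3 and hence vanishes identically on neither. Take $u$ and $v$ generic in the two hyperplanes, respectively.

Suppose that $\bar\ell$ has rank at least 3. If all $\ell_z$ on the support were multiples of $\bar\ell$, they would be positive multiples, by Proposition 3.2(b). But distinct points on a level surface of a strictly convex function cannot have positively proportional gradients. So some $\ell_z$ is not a multiple of $\bar\ell$, and Lemma 3.3 supplies $u$ and $v$.

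*Case 2: $E_z$ is constant on the support of $\pi$.* Then $\bar\ell=\ell_{z_0}=:\ell$, and all parameters in the support have the same center. None of them is terminal: $\vartheta<1$ would give $\ell(U)\ge0$, while for $\vartheta=1$ the $(0,0)$-entry of the center is at least 2, which exceeds that of every moving center. The $(n,n)$-entry of a moving center determines $\nu$. Its $(0,0)$-entry then determines $\lambda$, and since $\lambda>0$, the center determines $x^2$. Thus $\nu$, $\lambda$ and $x^2$ are constant on the support.

Let $\chi$ be a smooth function supported in $(0,\lambda_j)$ and equal to 1 near $\lambda$. In the integral defining $\Phi^\varepsilon(W_\varepsilon+tX)$, substitute $\lambda'\mapsto\lambda'+t\chi(\lambda')$ on the part belonging to $\nu$. Differentiate twice at $t=0$, as in (3.12), and discard the variance. The Jacobian contributes $O(\varepsilon)$. For $X_\varepsilon\to X$ we obtain
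$$\limsup(\Phi^\varepsilon)''(X_\varepsilon,X_\varepsilon)\le\Theta_c''(Y,Y)+h''(\lambda)\ell(e_0),\qquad Y=X-x^2-h'(\lambda)e_0^2 .\tag{3.13}$$

By Proposition 3.2(a), the two roots $\zeta$ of $\ell(x+\zeta e_0)=0$ are real and have product $-h'(\lambda)$. Hence there is a null vector $u_0=x+\zeta e_0$ with $\zeta^2\le h'(\lambda)$. For $X=u_0^2$, the right side of (3.13) is at most $(C-\Lambda)h'(\lambda)$, where $C$ depends only on $n$ and $A$. This is negative by the choice of $\Lambda$. All vectors near $u_0$ are therefore concave, and Lemma 3.3(a) supplies $u$ and $v$. ∎

**Proof of Theorem 2.6** Take $\mathcal P=r(\Omega)$, let $\mathcal O$ be the cone of positive definite matrices, and put
$$\Phi_c(r,Q)=\Phi^\varepsilon_c(Q^{-1}-\Pi(r))$$
for a small $\varepsilon$. By Proposition 3.1, the set $\{\Phi\le1/2\}$ is compact. The identity
$$(Q+t(Qu)^2)^{-1}=Q^{-1}-\frac{t}{1+t\,u^\top Qu}\,u^2$$
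shows that inversion preserves flexibility, with $u,v$ replaced by $Qu,Qv$. Thus Proposition 3.4 verifies the flexibility hypothesis of Theorem 2.7.

The root with $\lambda=0$ gives $\tau(c_1,c_1U)<-1/2$, so $\Phi_{c_1}(r,Q^0)<0$. Theorem 2.7 now provides $P$ with $\Phi_0(r,Q^0+\nabla^2P)<0$ on $\Omega$, and Proposition 3.1 finishes the proof. ∎

### 3.4 Proof of Theorem 2.7

We begin with a local step. Fix $c$ and write $\Phi=\Phi_c$. A *field* is a continuous map $(r,Q):\Omega\to\mathcal P\times\mathcal O$.

**Lemma 3.5** *Every point at which $\Phi$ is flexible has a neighborhood $V$ with the following property. For each $\varepsilon_0>0$ there is $\kappa>0$ such that, for every field and every $\delta>0$, some smooth $P$ satisfies the following on $\Omega$.*

(a) *$|P|,\|\nabla P\|\le\delta$, $\|\nabla^2P\|\le\varepsilon_0$ and $Q+\nabla^2P\in\mathcal O$.*

(b) *$\Phi(r,Q+\nabla^2P)-\Phi(r,Q)$ is at most $\delta$ everywhere, and at most $-\kappa$ where $(r,Q)\in V$.*

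*Proof.* On a compact neighborhood $V'$ of the point, the vectors $u,v$ in the definition of flexibility can be chosen continuously within their original plane. For some $a>0$ they satisfy
$$\Phi''(u^2,u^2)\le-2a,\qquad\Phi''(v^2,v^2)\le-2a,\qquad|\Phi'(uv^\top+vu^\top)|\ge a .$$
Let $V$ be a neighborhood whose closure lies in the interior of $V'$. Given a field, choose a smooth $\chi:\mathbf R^d\to[0,1]$ that equals 1 where the field lies in $V$, such that the field lies in $V'$ on $\Omega'=\Omega\cap\operatorname{supp}\chi$. On $\Omega'$ we regard $u$ and $v$ as functions of $x$.

Choose smooth functions $\chi_\iota$ $(\iota\in\mathbf Z^d)$ with $\sum_\iota\chi_\iota^2=1$, supported in the open cubes with center $h\iota$ and side $2h$. Assign $n_\iota\in\{1,\dots,2^d\}$ according to $\iota\bmod2$, so that overlapping cubes receive different numbers. In each cube meeting $\Omega'$ choose $x_\iota\in\Omega'$. Summing over these cubes, put
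$$w_u(x)=\sum_\iota\chi_\iota(x)\cos\big(Mn_\iota u(x_\iota)\cdot x\big),$$
and define $w_v$ likewise. Put
$$S=-\Phi''(u^2,v^2)\,w_uw_v-2a\big(w_u^2-\tfrac12\big)\big(w_v^2-\tfrac12\big).$$

We will let $h\to0$ and then $M\to\infty$. For a smooth $\gamma$ and a constant vector $\omega$, the function $-M^{-2}\gamma(x)\cos(M\omega\cdot x)$ tends to zero in $C^1$, and its Hessian is
$$\gamma(x)\cos(M\omega\cdot x)\,\omega^2+O(1/M).\tag{3.14}$$

Expand $S$ into cosines. At each point there are boundedly many terms. Because $\sum_\iota\chi_\iota^2=1$ and overlapping cubes have different $n_\iota$, every frequency $\omega$ is close to $ju(x)+lv(x)$ for bounded *nonzero* integers $j,l$. Thus $|\Phi'(\omega^2)|\ge a/2$ for small $h$.

Multiply each term by $\omega^2/\Phi'(\omega^2)$, and freeze the derivatives of $\Phi$ at one of the points $x_\iota$ involved. The sum is a matrix field $X_2$. It is bounded independently of the given field and of $h$ and $M$, and $\Phi'(X_2)-S\to0$ as $h\to0$.

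Let $X_1=w_uu^2+w_vv^2$, so that $\Phi'(X_1)=0$. By (3.14), for fixed $\varepsilon>0$ there is a smooth $P$, arbitrarily small in $C^1$, whose Hessian is arbitrarily close to $\varepsilon\chi X_1+\varepsilon^2\chi^2X_2$. Up to an arbitrarily small error, Taylor's formula gives
$$\Phi(r,Q+\nabla^2P)-\Phi(r,Q)=\varepsilon^2\chi^2\big(S+\tfrac12\Phi''(X_1,X_1)+o(1)\big),$$
where $o(1)$ tends to zero with $\varepsilon$, uniformly over fields. Finally,
$$S+\tfrac12\Phi''(X_1,X_1)\le-a(w_u^2+w_v^2)-2a\big(w_u^2-\tfrac12\big)\big(w_v^2-\tfrac12\big)=-2aw_u^2w_v^2-\frac a2 .$$
Choose $\varepsilon$ small and put $\kappa=a\varepsilon^2/4$. ∎

For $c''<c'$, write $c'\to c''$ if every field with $\Phi_{c'}<0$ can be changed into a field with $\Phi_{c''}<0$ by adding the Hessian of a smooth function that is arbitrarily small in $C^1$. This relation is transitive. By compactness of $[0,c_1]$, it suffices to find, for each $c$, a number $h>0$ such that $c'\to c''$ whenever $c''\le c\le c'$ and $0<c'-c''<h$.

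Cover the compact set $\{\Phi_c=0,\ \partial_c\Phi\le0\}$ by finitely many open sets, each with closure inside the interior of a neighborhood given by Lemma 3.5. Let $O$ be their union. The rest of $\{\Phi_c=0\}$ is compact, and $\partial_c\Phi>0$ on it. It therefore has an open neighborhood $O_1$ such that $\partial_c\Phi\ge\theta>0$ on a slightly larger neighborhood, for all parameter values near $c$. By compactness, there is $\theta'>0$ such that, for small $h$, every point outside $O\cup O_1$ with $\Phi_{c'}<0$ has $\Phi_c\le-\theta'$.

Given a field with $\Phi_{c'}<0$, apply Lemma 3.5 successively for the finitely many neighborhoods. Take $\varepsilon_0$ so small that the total displacement keeps each point in the relevant larger neighborhood and in a fixed compact subset of $\mathcal P\times\mathcal O$. Then $\Phi_c$ increases by at most an arbitrarily small $\delta'$. Where the original field lies in $O$, it decreases by some $\kappa>0$ independent of the field and of $h$.

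Let $C$ bound $|\partial_c\Phi|$ on this compact set. The final value of $\Phi_{c''}$ is at most

- $Ch-\kappa$ where the original field lies in $O$;
- $\delta'-\theta(c'-c'')$ where it lies in $O_1$;
- $Ch+\delta'-\theta'$ elsewhere.

All three are negative if first $h$ and then $\delta'$ are small. Hence $c'\to c''$, and consequently $c_1\to0$. ∎
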